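# Accelerated Hybrid Stochastic Gradient Descent: Optimal Rates Within One Pass Without Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid stochastic gradient descent (HSGD) minimizes a finite sum with a constant step-size and growing mini-batches. Under without-replacement sampling (WoRS), its existing analysis matches only the rate of plain gradient descent, and its sample cost is suboptimal by a factor of the condition number $\kappa$. We show that both losses can be removed within a single pass over the data. Under the same assumptions on the objective, HSGD with momentum reaches accuracy $\epsilon$ on strongly convex problems in $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ iterations, with the optimal sample-size-independent number of gradients. For strongly convex or convex components, a nested variant remains valid even when it consumes a constant fraction of the data. It attains the optimal variance term and, up to a logarithm, the accelerated iteration count. No bound depends on the dimension, and no sample is revisited after the iteration in which it is drawn.

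## 1 Introduction

We study the finite-sum problem

$$\min_{x\in\mathcal X} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

with $\ell$-smooth components $f_i:\mathbb R^d\to\mathbb R$ and a closed convex set $\mathcal X$. HSGD takes projected gradient steps on mini-batches of increasing size. Zhou, Yuan and Feng [1] analyzed it under WoRS, where each mini-batch is drawn from the samples not yet used. For $\rho$-strongly convex $f$, with $\kappa=\ell/\rho$ and gradient deviations at most $G$, their main result states that accuracy $\epsilon$ costs $\mathcal O(\kappa\log(1/\epsilon))$ iterations and $\mathcal O(\kappa G^2/(\rho\epsilon))$ incremental first-order oracle (IFO) calls. This budget must fit in one pass.

**Motivation.** Three issues remain.

First, with-replacement sampling (WRS) does better on both counts. Accelerated mini-batch methods replace $\kappa$ by $\sqrt\kappa$ in the iteration count and remove $\kappa$ from the variance term [2, 3].

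Second, under WoRS the iterate depends on which samples have been removed, so the next gradient is biased. Lemma 1 of [1] derives a variance bound at a fixed point and applies it at this dependent iterate. We do not use that lemma.

Third, the usual dimension-free treatment of this bias relies on the algorithmic stability of gradient steps [5, 6]. Nesterov's method can be exponentially unstable [8], so that argument does not extend to it.

**Summary of contributions.** Table 1 lists our results.

- Under the assumptions of [1], which allow non-convex components, accelerated HSGD is optimal in both iterations and IFO calls (Theorem 1).
- With strongly convex components, it is optimal in distance to the solution whenever its budget is at most $n/2$ (Theorem 2). For linear prediction losses, this extends to the objective value (Theorem 4).
- Without linear structure, a nested variant controls the objective value for budgets up to a constant fraction of $n$ (Theorem 3 and Corollary 1). It needs a variance bound only at the solution.

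Table 1: Cost of reaching $\mathbb E[f(x)-f(x^*)]\le\epsilon$, up to constants. Here $\Lambda=\log(\Delta/\epsilon)$, $K=\ell D^2/\epsilon$, and $k\ge1$ is any fixed integer. See Section 2 for notation.

| Result | Sampling | Components | Iterations | IFO calls |
|---|---|---|---|---|
| *Strongly convex $f$* | | | | |
| HSGD [1]¹ | WoRS | smooth | $\kappa\Lambda$ | $\frac{\kappa G^2}{\rho\epsilon}$ |
| [2] | WRS | smooth | $\sqrt\kappa\Lambda$ | $\sqrt\kappa\Lambda+\frac{\sigma^2}{\rho\epsilon}$ |
| **Theorem 1**² | WoRS | smooth | $\sqrt\kappa\Lambda$ | $\sqrt\kappa\Lambda+\frac{\sigma^2}{\rho\epsilon}$ |
| [3] | WRS | convex | $\sqrt\kappa\Lambda$ | $\kappa\Lambda+\frac{\sigma_*^2}{\rho\epsilon}$ |
| **Theorem 3**³ | WoRS | strongly convex | $\sqrt\kappa(\Lambda+\log\kappa)$ | $\kappa\Lambda+\kappa^{1+1/k}+\frac{\sigma_*^2}{\rho\epsilon}$ |
| *Convex $f$* | | | | |
| HSGD [1] | WoRS | smooth | $K+\frac{GD}{\epsilon}$ | $(K+\frac{GD}{\epsilon})^3$ |
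| [7] | WoRS, whole epochs | convex | $K+\frac{\sigma_*^2D^2}{\epsilon^2}$ | $K+\frac{\sigma_*^2D^2}{\epsilon^2}$ |
| [3] | WRS | convex | $\sqrt K$ | $K+\frac{\sigma_*^2D^2}{\epsilon^2}$ |
| **Corollary 1**³ | WoRS | convex | $\sqrt K(\Lambda+\log K)$ | $K\Lambda+K^{1+1/k}+\frac{\sigma_*^2D^2}{\epsilon^2}$ |

¹ The factor $1/\rho$ comes from the batch sizes in [1] and is suppressed there.
² Needs no more data than [1], up to an absolute constant.
³ Needs $n$ to be at least a constant multiple of the IFO entry.

**Related work.** Shamir [4] analyzed one pass of WoRS for linear predictors, comparing used and unused samples through transductive Rademacher complexity. Nagaraj, Jain and Netrapalli [5] treated smooth convex components by coupling. Sherman, Koren and Mansour [6] allowed non-convex components. They observed that the unused samples keep a strongly convex average during the first $n/(2\kappa)$ draws, and we borrow this observation. The strongest comparable result we know is due to Liu [7]: random reshuffling attains the rate of plain SGD after any number of epochs. None of these results is accelerated. See [10] for a recent survey.

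Tran, Scheinberg and Nguyen [11] apply momentum once per epoch. Okanovic et al. [12] give an accelerated bound for a WoRS scheme by following an analysis written for unbiased gradients. To our knowledge, ours are the first dimension-free accelerated guarantees within one pass that account for the sampling bias.

Algorithm 1 is the standard accelerated stochastic iteration [2], and absorbing multiplicative noise with batches of size $\sqrt\kappa$ follows [3]. The gradient estimator in Algorithm 2 is a form of streaming and nested variance reduction [13, 14, 15], organized as a binary tree as in [16]. We use it to obtain stability. Attia and Koren [9] earlier stabilized acceleration by converging very close to a stable minimizer, using a full gradient at every step.

## 2 Preliminaries

**Definition 1** (Smoothness and strong convexity). *A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. Write $B_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$. Then $g$ is $\rho$-strongly convex if $B_g(x,y)\ge\frac\rho2\|x-y\|^2$.*

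Convexity assumptions on $f$ refer to $\mathcal X$, and those on the $f_i$ refer to $\mathbb R^d$. We take $\rho\le\ell$ and write $B_i=B_{f_i}$. A convex $\ell$-smooth component satisfies

$$\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2\ell B_i(x,y).\tag{2}$$

Let $x^*$ solve (1), and let $x^0\in\mathcal X$ be the initial point. We fix bounds $\Delta\ge f(x^0)-f(x^*)$ and $D\ge\|x^0-x^*\|$, and assume $0<\epsilon\le\Delta/2$.

For a family $w=(w_i)$ of vectors or functions, $w_Q$ denotes its mean over an index set $Q$. For vectors, $V_Q(w)=\frac1{|Q|}\sum_{i\in Q}\|w_i-w_Q\|^2$.

**Assumption 1** (Gradient deviation). *The variance $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2$ is at most $\sigma^2$ on $\mathcal X$ and at most $\sigma_*^2$ at $x^*$. Also $\|\nabla f_i(x)-\nabla f(x)\|\le G$ on $\mathcal X$. We take $\sigma_*\le\sigma\le G$, allowing $G=\infty$. Results stated only in terms of $\sigma_*$ also allow $\sigma=\infty$.*

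**Definition 2** (Cost). *An IFO call evaluates one component gradient at one point. An iteration draws one mini-batch and makes IFO calls on it at points chosen before the draw.*

We call the set of undrawn indices the *pool*. All batch sizes are deterministic. Hence, given the draws up to a time when the pool is $Q$, any later batch or pool $U$ is a uniform subset of $Q$ of its size. If $w$ is determined by those draws, then conditionally on them

$$\mathbb E\,w_U=w_Q,\qquad \mathbb E\|w_U-w_Q\|^2\le V_Q(w)/|U|.\tag{3}$$

Throughout, $\mu=\rho/4$, $\alpha=1/\sqrt{8\kappa}$, and $\Phi_{\mathcal X}$ is the Euclidean projection.

---
**Algorithm 1** Accelerated HSGD under WoRS

**Input:** $x^0$, iteration count $T$, batch parameters $M>0$ and integer $s\ge1$. Set $z^0=x^0$ and $R_0=[n]$.

**For** $t=0,\dots,T-1$:

1. Draw $S_t\subseteq R_t$ of size $s_t=\max\{s,\lceil\frac{\alpha M}4(1-\frac\alpha4)^{T-1-t}\rceil\}$. Set $R_{t+1}=R_t\setminus S_t$.
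2. Set $y^t=(x^t+\alpha z^t)/(1+\alpha)$ and $g^t=\nabla f_{S_t}(y^t)$.
3. Set $z^{t+1}=\Phi_{\mathcal X}\big((1-\alpha)z^t+\alpha y^t-\frac\alpha\mu g^t\big)$.
4. Set $x^{t+1}=(1-\alpha)x^t+\alpha z^{t+1}$.

**Output:** $x^T$.

---

The step-size is constant and the batches grow geometrically. The number of IFO calls is at most the *budget* $m:=M+Ts$.

## 3 General Analysis for Accelerated HSGD under WoRS

### 3.1 A key lemma

We measure progress on the current pool. Put $\xi_i=\nabla f_i(x^*)-\nabla f(x^*)$ and

$$h_i(x)=f_i(x)-f_i(x^*)-\langle\xi_i,x-x^*\rangle=B_i(x,x^*)+\langle\nabla f(x^*),x-x^*\rangle.\tag{4}$$

The last inner product is nonnegative on $\mathcal X$, and $h_{[n]}=f-f(x^*)$.

These functions have two useful properties. As an estimate of $\nabla h_{R_t}(y^t)$, the vector $g^t$ has bias $\xi_{R_t}$, which does not involve the iterate. Also, convex components give $h_i\ge0$, so removing samples decreases $\sum_{i\in R_t}h_i$ at every point of $\mathcal X$ at once. Neither property requires stability.

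**Lemma 1.** *Let $f$ be $\rho$-strongly convex. Suppose one of the following holds:*

*(a) $n\ge6\kappa m$, and $\nu=\sigma$.*

*(b) Each $f_i$ is $\rho$-strongly convex, $n\ge2m$, and $\nu=\sigma$.*

*(c) Each $f_i$ is $\rho$-strongly convex, $n\ge2m$, $s\ge4/\alpha$, and $\nu=\sigma_*$.*

*Then Algorithm 1 satisfies*

$$\mathbb E\,h_{R_T}(x^T)\le3\Delta\exp(-\alpha T/2)+\frac{340\,\nu^2}{\rho M}.$$

The proof is in Appendix A.

### 3.2 Strongly convex functions

Choose

$$s=1,\qquad T=\Big\lceil\frac2\alpha\log\frac{12\Delta}\epsilon\Big\rceil,\qquad M=1+\frac{1360\,\sigma^2}{\rho\epsilon}.\tag{5}$$

**Theorem 1.** *Let $f$ be $\rho$-strongly convex and each $f_i$ be $\ell$-smooth, possibly non-convex. Use the parameters (5), and suppose*

$$n\ge m\cdot\min\Big\{6\kappa,\ 2+\frac{9G}{\sqrt{\rho\epsilon}}\Big\}.\tag{6}$$

*Then Algorithm 1 satisfies $\frac\rho2\mathbb E\|x^T-x^*\|^2\le\mathbb E[f(x^T)-f(x^*)]\le\epsilon$. Its iteration count and budget are*

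$$T=\mathcal O\Big(\sqrt\kappa\log\frac\Delta\epsilon\Big),\qquad m=\mathcal O\Big(\sqrt\kappa\log\frac\Delta\epsilon+\frac{\sigma^2}{\rho\epsilon}\Big).$$

See Appendix B.1 for the proof.

Up to an absolute constant, (6) asks for no more data than Theorem 2 of [1]. To see this, take $\Delta=f(x^0)-f(x^*)$ and $N=\max\{\Delta/\epsilon,G^2/(\rho\epsilon)\}$. The batches in [1] have sizes $\tau(1-\frac1{2\kappa})^{-t}$, with first batch $\tau\ge\max\{1,6G^2/(\rho\Delta)\}$. They total at least $\kappa N/2$ samples by the time the bound stated there reaches $\epsilon$. The right side of (6) is $\mathcal O(\sqrt\kappa\Lambda\sqrt N+\kappa N)=\mathcal O(\kappa N)$.

Theorem 1 therefore saves a factor $\sqrt\kappa$ in iterations and a factor $\kappa$ in the variance term. Against the distance bound in Theorem 1 of [1], the savings are $\kappa^{3/2}$ and $\kappa^2$.

Neither term can be improved. With identical components, the classical lower bound $\Omega(\sqrt\kappa\log(\Delta/\epsilon))$ on the number of query points applies for large $\kappa$ and dimension [17]. It bounds the IFO calls, and also the iterations of any method that queries a bounded number of points per iteration. The variance term is necessary under every sampling scheme, as shown in Appendix B.2.

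**Proposition 1.** *Let $n\ge2m$. For every algorithm that queries at most $m$ components, there is a one-dimensional instance with $\rho$-strongly convex components and deviation at most $G$ on which its output satisfies*

$$\mathbb E[f(x)-f(x^*)]=\frac\rho2\mathbb E|x-x^*|^2\ge\frac{G^2}{48\rho(m+2)}.$$

### 3.3 Strongly convex components

Condition (6) restricts the method to a small fraction of the data. We now remove this restriction for strongly convex components, which arise in $\ell_2$-regularized risk minimization.

**Theorem 2.** *Let each $f_i$ be $\rho$-strongly convex and $\ell$-smooth. With the parameters (5) and $n\ge2m$, Algorithm 1 satisfies $\frac\rho2\mathbb E\|x^T-x^*\|^2\le\epsilon$.*

The proof is in Appendix B.1. The objective value is harder, because Lemma 1 says nothing about the loss on used samples. Bounding that loss through the distance would cost a factor $\kappa$.

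Algorithm 2 avoids this cost. It works with shifted components $f_i(x)-\langle c_i,x\rangle$, and all its calls draw from one common pool.

---
**Algorithm 2** Nested accelerated HSGD: $\mathrm{Nest}(j,c,x^0)$

**Parameters:** integers $b$ and $T$.

**If** $j=0$: run Algorithm 1 from $x^0$ on the components $f_i-\langle c_i,\cdot\rangle$ in the current pool, with $M=b$ and $s=\lceil4/\alpha\rceil$. Return its output.

**Otherwise:**

1. Compute $v=\mathrm{Nest}(j-1,c,x^0)$.
2. Draw an *anchor batch* $S$ of size $b$, and set $g=\nabla f_S(v)-c_S$.
3. Define $c_i'=\nabla f_i(v)-g$, and return $\mathrm{Nest}(j-1,c',v)$.

---

The family $c'$ is stored as the pair $(v,g)$, and $c_i'$ is evaluated only when $i$ is drawn. Each sample thus appears in at most one iteration and costs at most two IFO calls. Depth $k$ requires $\mathcal O(kd)$ memory.

For an integer $k\ge1$, set $A=340$, $\theta=\kappa^{-1/k}$, $q=\theta/(18\cdot3^kA)$, and

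$$T=\Big\lceil\frac2\alpha\log\max\Big\{\frac1q,\frac{40A\Delta}\epsilon\Big\}\Big\rceil,\qquad b=\Big\lceil\max\Big\{\frac\kappa q,\ T\Big\lceil\frac4\alpha\Big\rceil,\ \frac{40A\sigma_*^2}{\rho\epsilon}\Big\}\Big\rceil.\tag{7}$$

**Theorem 3.** *Let each $f_i$ be $\rho$-strongly convex and $\ell$-smooth. Use the parameters (7), and suppose $n\ge2^{k+3}b$. Then $x=\mathrm{Nest}(k,0,x^0)$ satisfies $\mathbb E[f(x)-f(x^*)]\le\epsilon$. The number of iterations is*

$$\mathcal O\Big(2^k\sqrt\kappa\,\Big(k+\log\frac{\kappa\Delta}\epsilon\Big)\Big),$$

*and the number of IFO calls is at most*

$$6\cdot2^kb=\mathcal O\Big(2^k\Big(\frac{\sigma_*^2}{\rho\epsilon}+\kappa\log\frac\Delta\epsilon+3^k\kappa^{1+1/k}\Big)\Big).$$

The proof is in Appendix B.3. Each level of nesting preserves the accuracy bound and multiplies the bound on the squared sensitivity to one sample by $\theta$. After $k$ levels the gain is $1/\kappa$, which cancels the factor lost on the used samples.

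For fixed $k$, the iteration count is optimal once $\epsilon\le\Delta/\kappa$, and the IFO count is optimal once the variance term dominates. With $k=\lceil\sqrt{\log(2\kappa)}\rceil$, both counts are within a factor $\exp(\mathcal O(\sqrt{\log(2\kappa)}))=\kappa^{o(1)}$ of the WRS bounds in [3], for every $\epsilon$ whose budget fits.

### 3.4 Non-strongly convex functions

**Corollary 1.** *Let each $f_i$ be convex and $\ell$-smooth, let $K=\ell D^2/\epsilon\ge1$, and fix $k\ge1$. Apply Algorithm 2, with target accuracy $\epsilon/2$, to the components $f_i+\frac\epsilon{2D^2}\|\cdot-x^0\|^2$. It attains $\mathbb E[f(x)-f(x^*)]\le\epsilon$ using*

$$\mathcal O_k\Big(\sqrt K\log\frac{K\Delta}\epsilon\Big)\text{ iterations and }\ \mathcal O_k\Big(\frac{\sigma_*^2D^2}{\epsilon^2}+K^{1+1/k}+K\log\frac\Delta\epsilon\Big)\text{ IFO calls},$$

*provided $n$ is at least a constant, depending only on $k$, times the last expression.*

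The proof is in Appendix B.4. Already $k=1$ gives $\mathcal O(\epsilon^{-1/2}\log(1/\epsilon))$ iterations and $\mathcal O(\epsilon^{-2})$ IFO calls. The corresponding bounds in [1], which does not assume convex components, are $\mathcal O(\epsilon^{-1})$ and $\mathcal O(\epsilon^{-3})$. In [7] both are $\mathcal O(\epsilon^{-2})$.

## 4 Analysis for Linearly Structured Problems

For linear prediction, nesting is unnecessary. Consider

$$f_i(x)=\phi_i(\langle a_i,x\rangle)+\frac\rho2\|x\|^2,\tag{8}$$

where $\|a_i\|\le1$ and $\phi_i$ is convex and $L$-Lipschitz. Regularized logistic regression is an example. We may take $\sigma=L$.

**Theorem 4.** *Let the components (8) be $\ell$-smooth. Use the parameters (5) with $\sigma=L$, and suppose $n\ge2m$. Then Algorithm 1 satisfies $\mathbb E[f(x^T)-f(x^*)]\le2\epsilon$.*

The proof is in Appendix C. The cost is $\mathcal O(\sqrt\kappa\Lambda)$ iterations and $\mathcal O(\sqrt\kappa\Lambda+L^2/(\rho\epsilon))$ IFO calls, with one gradient per sample. The SGD bound of [4] is of order $\epsilon^{-1}\log(1/\epsilon)$ in both counts.

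## 5 Conclusion

Within one pass without replacement, growing mini-batches can combine the rate of accelerated gradient descent with the optimal variance term of SGD. We have not treated non-convex $f$, and we have not optimized the constants. It remains open whether Theorem 3 holds with one gradient per sample, and whether its extra $\log\kappa$ and $\kappa^{1/k}$ can be removed.

## References

[1] P. Zhou, X.-T. Yuan, J. Feng. New insight into hybrid stochastic gradient descent: Beyond with-replacement sampling and convexity. NeurIPS, 2018.

[2] S. Ghadimi, G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, I and II. SIAM J. Optim., 2012 and 2013.

[3] B. Woodworth, N. Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. arXiv:2106.02720.

[4] O. Shamir. Without-replacement sampling for stochastic gradient methods. arXiv:1603.00570.

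[5] D. Nagaraj, P. Jain, P. Netrapalli. SGD without replacement: Sharper rates for general smooth convex functions. ICML, 2019.

[6] U. Sherman, T. Koren, Y. Mansour. Optimal rates for random order online optimization. arXiv:2106.15207.

[7] Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005; extended version arXiv:2611.07406.

[8] A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. NeurIPS, 2021.

[9] A. Attia, T. Koren. Uniform stability for first-order empirical risk minimization. arXiv:2207.08257.

[10] K. Emmanouilidis. Random reshuffling: General analysis and improved rates. arXiv:2612.42798.

[11] T. H. Tran, K. Scheinberg, L. M. Nguyen. Nesterov accelerated shuffling gradient method for convex optimization. arXiv:2202.03525.

[12] P. Okanovic et al. Repeated random sampling for minimizing the time-to-accuracy of learning. arXiv:2305.18424.

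[13] R. Frostig, R. Ge, S. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. arXiv:1412.6606.

[14] L. Lei, M. I. Jordan. Less than a single pass: Stochastically controlled stochastic gradient method. arXiv:1609.03261.

[15] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

[16] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML, 2021.

[17] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. JMLR, 2003.

## A Proof of Lemma 1

**One step.** Let $H$ be $\ell$-smooth, $\frac\rho2$-strongly convex and nonnegative on $\mathcal X$, with $H(x^*)=0$. Drop the index $t$, mark the next iterates by $+$, and write $g=\nabla H(y)+\beta+\zeta$.

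Put $w=(1-\alpha)z+\alpha y$. Then $x^+-y=\alpha(z^+-w)$ and $\ell\alpha^2=\mu/2$. Smoothness and convexity give

$$H(x^+)\le(1-\alpha)H(x)-\alpha B_H(x^*,y)+\alpha\langle\nabla H(y),z^+-x^*\rangle+\tfrac\mu4\|z^+-w\|^2.$$

The projection step gives

$$\alpha\langle g,z^+-x^*\rangle\le\tfrac\mu2\big(\|w-x^*\|^2-\|z^+-x^*\|^2-\|z^+-w\|^2\big).$$

Convexity of the squared norm, the bound $B_H(x^*,y)\ge\mu\|y-x^*\|^2$, and Young's inequality give

$$\begin{aligned}
\tfrac\mu2\|w-x^*\|^2&\le(1-\alpha)\tfrac\mu2\|z-x^*\|^2+\tfrac\alpha2B_H(x^*,y),\\
-\alpha\langle\zeta,z^+-w\rangle&\le\tfrac\mu4\|z^+-w\|^2+\tfrac{\alpha^2}\mu\|\zeta\|^2,\\
-\alpha\langle\beta,z^+-x^*\rangle&\le\tfrac{\alpha\mu}4\|z^+-x^*\|^2+\tfrac\alpha\mu\|\beta\|^2.
\end{aligned}$$

Let $\Psi_H(x,z)=H(x)+\frac\mu2\|z-x^*\|^2$. Combining these inequalities and using $H(x^+)\ge0$, we obtain

$$(1-\tfrac\alpha2)\Psi_H(x^+,z^+)\le(1-\alpha)\Psi_H(x,z)-\tfrac\alpha2B_H(x^*,y)+\tfrac{\alpha^2}\mu\|\zeta\|^2+\tfrac\alpha\mu\|\beta\|^2-\alpha\langle\zeta,w-x^*\rangle.\tag{9}$$

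**Changing the pool.** Let $n_t=|R_t|\ge n/2$. We claim that $H=h_{R_t}$ meets the conditions above, and that for every outcome of the sampling

$$h_{R_{t+1}}\le\gamma_th_{R_t}\quad\text{on }\mathcal X,\tag{10}$$

with deterministic $\gamma_t\ge1$ satisfying $\prod_t\gamma_t\le2$.

In cases (b) and (c), each $h_i$ is $\rho$-strongly convex and nonnegative on $\mathcal X$. So $\gamma_t=n_t/n_{t+1}$ works.

In case (a), $n_tf_{R_t}=nf-\sum_{i\notin R_t}f_i$ is strongly convex with modulus $n\rho-m\ell\ge n_t\rho/2$. Hence $h_{R_t}(x)\ge\frac\rho4\|x-x^*\|^2$ by (4). Smoothness gives

$$h_i(x)\ge-\tfrac\ell2\|x-x^*\|^2\ge-2\kappa h_{R_t}(x).$$

Thus $n_{t+1}h_{R_{t+1}}\le(n_t+2\kappa s_t)h_{R_t}$, and we may take $\gamma_t=1+3\kappa s_t/n_{t+1}$. Since $n_{t+1}\ge5n/6$, the product is at most $\exp(3/5)<2$.

**Taking expectations.** Apply (9) with

$$H=h_{R_t},\qquad\beta=\xi_{R_t},\qquad\zeta=g^t-\nabla f_{R_t}(y^t).$$

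The vectors $\xi_i$ are deterministic with mean zero, so (3) gives $\mathbb E\|\beta\|^2\le2\sigma_*^2/n\le\nu^2/M$. Given the past, $\zeta$ has mean zero and second moment at most $V_t/s_t$, where $V_t$ is the variance of $\nabla f_i(y^t)$ over $R_t$. In particular, the last term of (9) has mean zero.

In cases (a) and (b), for every outcome,

$$V_t\le\frac1{n_t}\sum_{i=1}^n\|\nabla f_i(y^t)-\nabla f(y^t)\|^2\le2\sigma^2.$$

In case (c), inequality (2) gives

$$V_t\le4\ell B_H(x^*,y^t)+\frac2{n_t}\sum_{i\in R_t}\|\xi_i\|^2.$$

The second term has expectation at most $2\sigma_*^2$. The first contributes $\frac2{s_t}B_H(x^*,y^t)\le\frac\alpha2B_H(x^*,y^t)$ to (9), and is absorbed by the negative term there.

Write $\Psi_t=\Psi_{h_{R_t}}(x^t,z^t)$. We have $1-\alpha\le(1-\frac\alpha2)^2$ and $(1-\frac\alpha2)^{-1}\le\frac54$. In all three cases, (9) and (10) therefore yield

$$\mathbb E\Psi_{t+1}\le\gamma_t\Big[(1-\tfrac\alpha2)\mathbb E\Psi_t+\frac5\rho\Big(\frac{2\alpha^2\nu^2}{s_t}+\alpha\,\mathbb E\|\beta\|^2\Big)\Big].\tag{11}$$

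Since $1-\frac\alpha2\le(1-\frac\alpha4)^2$,

$$\sum_{t<T}\frac{(1-\alpha/2)^{T-1-t}}{s_t}\le\frac{16}{\alpha^2M},\qquad\sum_{t<T}(1-\alpha/2)^{T-1-t}\le\frac2\alpha.\tag{12}$$

Finally, $\Psi_0\le\frac54\Delta$. Unrolling (11) gives

$$\mathbb E\Psi_T\le2\Big[\frac54\Delta\exp(-\alpha T/2)+\frac5\rho\cdot\frac{34\nu^2}M\Big].$$

As $h_{R_T}(x^T)\le\Psi_T$, the lemma follows. ∎

## B Proofs of Results in Section 3

### B.1 Proofs of Theorems 1 and 2

With the parameters (5), the bound in Lemma 1 is at most $\epsilon/2$. Theorem 2 follows from case (b), because $h_{R_T}(x)\ge\frac\rho2\|x-x^*\|^2$.

For Theorem 1, first suppose $n\ge6\kappa m$. Bound $B_i(x,x^*)$ by $\frac\ell2\|x-x^*\|^2$ on the used indices, and recall that $h_{R_T}(x)\ge\frac\rho4\|x-x^*\|^2$. By (4),

$$f(x)-f(x^*)\le h_{R_T}(x)+\frac{m\ell}{2n}\|x-x^*\|^2\le\frac43h_{R_T}(x).$$

Case (a) of Lemma 1 now gives the claim.

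Next suppose $n\ge m(2+9G/\sqrt{\rho\epsilon})$. Apply (9) with the fixed function $H=f-f(x^*)$, the same $\zeta$ as in Appendix A, and

$$\beta=\nabla f_{R_t}(y^t)-\nabla f(y^t)=-\frac1{n_t}\sum_{i\notin R_t}\big(\nabla f_i(y^t)-\nabla f(y^t)\big).$$

Then $\|\beta\|\le2Gm/n$, and (11) holds for $\Psi_H(x^t,z^t)$ with $\gamma_t=1$ and $\nu=\sigma$. By (12),

$$\mathbb E[f(x^T)-f(x^*)]\le\frac54\Delta\exp(-\alpha T/2)+\frac{160\sigma^2}{\rho M}+\frac{40G^2m^2}{\rho n^2}\le\frac\epsilon2+\frac{40\epsilon}{81}\le\epsilon.\qquad∎$$

### B.2 Proof of Proposition 1

We use the standard Bayesian argument. Let $\mathcal X=\mathbb R$ and $f_i(x)=\frac\rho2x^2-Ga_ix$. Draw $p$ uniformly from $[0,1]$, and then draw the $a_i$ independently from $\mathrm{Bernoulli}(p)$. The minimizer is $x^*=Ga_{[n]}/\rho$.

We may assume that the algorithm observes exactly $m$ of the $a_i$. However it selects them, the observations $O$ are independent $\mathrm{Bernoulli}(p)$ variables given $p$. The Beta posterior gives $\mathbb E\operatorname{Var}(p\mid O)=1/(6(m+2))$. Moreover,

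$$\operatorname{Var}(a_{[n]}\mid O)\ge\operatorname{Var}\big(\mathbb E[a_{[n]}\mid p,O]\,\big|\,O\big)=\Big(\frac{n-m}n\Big)^2\operatorname{Var}(p\mid O).$$

So the Bayes value of $\frac\rho2\mathbb E|x-x^*|^2$ is at least $G^2/(48\rho(m+2))$. Some fixed instance attains at least this value. ∎

### B.3 Proof of Theorem 3

**Spare indices.** View the draws as consecutive entries of a uniform permutation $\pi$. A *block* is either a run of Algorithm 1 or an anchor batch. For the analysis, end each block by drawing one *spare* index that is never evaluated. This does not change the law of the output.

By (7), a run of Algorithm 1 has budget at most $2b$. There are $2^k$ such runs and $2^k-1$ anchor batches, which gives the stated iteration and IFO counts. At most $2^k(3b+2)\le n/2$ indices are drawn, so every pool has at least $4b$ elements. The lemmas below concern calls of depth $j\le k$ whose pools have this property.

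**Subproblems.** A call acts on a subproblem $P=(R,c,x^0)$, where $R$ is its initial pool. Let $u$ minimize $f_R-\langle c_R,\cdot\rangle$ on $\mathcal X$. As in (4), define

$$\xi_i=\nabla f_i(u)-c_i-(\nabla f_R(u)-c_R),\qquad h_i(x)=f_i(x)-f_i(u)-\langle c_i+\xi_i,x-u\rangle.$$

Then $\xi_R=0$, and $h_i(x)\ge B_i(x,u)$ on $\mathcal X$. With $\eta=\exp(-\alpha T/2)$, define the *scale* of $P$ by

$$e=\frac{V_R(\xi)}{\rho b}+\eta\,h_R(x^0).$$

Primes and tildes mark the same objects for other subproblems. By (7), $\eta\le q$ and $\kappa/b\le q$.

For an index set $U$, define the metric

$$\operatorname{dist}_U(x,y)^2=\rho\|x-y\|^2+\frac1{\ell|U|}\sum_{i\in U}\|\nabla f_i(x)-\nabla f_i(y)\|^2.$$

Strong convexity and (2) give, for $x\in\mathcal X$,

$$\operatorname{dist}_U(x,u)^2\le4h_U(x).\tag{13}$$

For two subproblems $P,\tilde P$ and $x\in\mathcal X$, we also have

$$h_U(x)\le2\tilde h_U(x)+\|r\|^2/\rho,\qquad r=(c+\xi-\tilde c-\tilde\xi)_U.\tag{14}$$

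Indeed, $h_U(x)=\tilde h_U(x)-\tilde h_U(u)-\langle r,x-\tilde u\rangle+\langle r,u-\tilde u\rangle$. For $y\in\{x,u\}$, Young's inequality gives $|\langle r,y-\tilde u\rangle|\le\|r\|^2/(2\rho)+\tilde h_U(y)$, and (14) follows.

Let $x$ be the output of a call and $F$ its final pool. For a call of positive depth, let $Q$ be the pool after the first sub-call, and put $w_i=\nabla f_i(v)-c_i$. Let $P'=(Q',c',v)$ be the subproblem of the second sub-call.

**Lemma 2** (Accuracy). *At every depth, $\mathbb Eh_F(x)\le Ae$. At positive depth, also*

$$\mathbb EV_Q(w)\le6\rho be,\qquad\mathbb Ee'\le9Aqe\le\theta e/6.$$

*Proof.* Depth zero is Lemma 1(c), since by (3) drawing the spare preserves the expectation.

At positive depth, induction gives $\mathbb Eh_Q(v)\le Ae$. Up to a vector independent of $i$, the vector $w_i$ equals $\nabla f_i(v)-\nabla f_i(u)+\xi_i$. By (2), (3) and $\kappa A\le b$,

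$$\mathbb EV_Q(w)\le4\ell Ae+2V_R(\xi)\le6\rho be.$$

Next, $c_i'-c_i=w_i-w_S$. For $U\in\{Q',F\}$, (3) gives

$$\mathbb E\|w_U-w_S\|^2\le4\,\mathbb EV_Q(w)/b\le24\rho e,\qquad\mathbb E\|\xi_U\|^2\le\rho e.$$

Hence

$$\mathbb E\|(c'-c-\xi)_U\|^2\le50\rho e.\tag{15}$$

We have $\xi'_{Q'}=0$ and $\mathbb Eh_{Q'}(v)=\mathbb Eh_Q(v)$. So (14) and (15) give $\mathbb Eh'_{Q'}(v)\le(2A+50)e\le3Ae$.

Up to a vector independent of $i$, the vector $\xi_i'$ equals $\nabla f_i(u')-\nabla f_i(v)$. Thus $V_{Q'}(\xi')\le2\ell h'_{Q'}(v)$ by (2), and

$$\mathbb Ee'\le(2\kappa/b+\eta)\,\mathbb Eh'_{Q'}(v)\le9Aqe\le\theta e/6.$$

Conditionally on $P'$, induction and (3) apply to the second sub-call. They give $\mathbb Eh'_F(x)\le A\,\mathbb Ee'$ and $\mathbb E\|\xi'_F\|^2\le\rho\,\mathbb Ee'$. Using (14) and (15) once more,

$$\mathbb Eh_F(x)\le(2A+2)\,\mathbb Ee'+100e\le Ae.\qquad∎$$

Put $L_j=3^jA$ and $W_j=17A\theta^j$. For $j<k$, we have $9qL_j\le\theta/6$.

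**Lemma 3** (Changing the subproblem). *Run depth-$j$ calls on $P$ and $\tilde P$, with the same pool $R$ and the same draws. Define*

$$\delta=\frac1\rho\Big(\|(c-\tilde c)_R\|^2+\frac{V_R(c-\tilde c)}b\Big).$$

*Then $\mathbb E\operatorname{dist}_F(x,\tilde x)^2\le L_j\delta+W_j(e+\tilde e)$.*

*Proof.* By (3), $\mathbb E\|(c-\tilde c)_U\|^2\le\rho\delta$ for every later pool or anchor batch $U$.

At depth zero, the triangle inequality, (13) and (14) give

$$\operatorname{dist}_F(x,\tilde x)^2\le8h_F(x)+8h_F(\tilde x)\le8h_F(x)+16\tilde h_F(\tilde x)+\tfrac8\rho\|(c+\xi-\tilde c-\tilde\xi)_F\|^2.$$

By Lemma 2 and (3), the expectation is at most

$$8Ae+16A\tilde e+24(\delta+e+\tilde e)\le L_0\delta+W_0(e+\tilde e).$$

Now consider depth $j+1\le k$. Put $\varphi_i=\nabla f_i(v)-\nabla f_i(\tilde v)$, so that

$$c_i'-\tilde c_i'=\varphi_i-\varphi_S+(c-\tilde c)_S.$$

The family $\varphi$ is determined when the pool is $Q$. Its mean squared norm on $Q$ is at most $\ell\operatorname{dist}_Q(v,\tilde v)^2$. Write $Y=\mathbb E\operatorname{dist}_Q(v,\tilde v)^2$. By (3),

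$$\mathbb E\|\varphi_{Q'}-\varphi_S\|^2\le4\ell Y/b,\qquad\mathbb EV_{Q'}(\varphi)\le\ell Y.$$

The quantity $\delta'$ for the pair $P',\tilde P'$ therefore satisfies $\mathbb E\delta'\le2\delta+9qY$. Apply the induction hypothesis conditionally to the second sub-calls, and bound their scales by Lemma 2. This gives

$$\mathbb E\operatorname{dist}_F(x,\tilde x)^2\le2L_j\delta+\frac\theta6Y+\frac\theta6W_j(e+\tilde e).\tag{16}$$

Induction on the first sub-calls gives $Y\le L_j\delta+W_j(e+\tilde e)$. So (16) is at most $3L_j\delta+\theta W_j(e+\tilde e)$, as required. ∎

**Lemma 4** (Changing one sample). *Fix an evaluated position in a depth-$j$ call on $P$. Let $\tilde x$ be the output after exchanging the index at that position with the spare of its block. Then $\mathbb E\operatorname{dist}_F(x,\tilde x)^2\le W_je$.*

*Proof.* Both orders are uniformly distributed, so Lemma 2 applies to both runs. After the affected block, the runs have the same pool and the same draws.

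At depth zero, (13) bounds the expectation by $8\,\mathbb Eh_F(x)+8\,\mathbb Eh_F(\tilde x)\le16Ae\le W_0e$. At depth $j+1$ there are three cases.

*The position lies in the second sub-call.* The runs share $P'$. Induction gives the bound $W_j\mathbb Ee'\le\theta W_je/6$.

*The position lies in the first sub-call.* Induction gives $Y\le W_je$. Conditionally on all draws in the first sub-call, the runs continue with a common uniform ordering of the same pool $Q$. The derivation of (16) therefore applies with $\delta=0$ and $\tilde e=e$. It gives the bound $\theta W_je/2$.

*The position lies in the anchor batch.* Here $v=\tilde v$. If $i$ is the index at that position and $i'$ is the spare, then $c'-\tilde c'$ is the constant family $(w_{i'}-w_i)/b$. Each of $i,i'$ is conditionally uniform on $Q$, so

$$\mathbb E\delta'\le\frac{4\,\mathbb EV_Q(w)}{\rho b^2}\le\frac{24e}b.$$

Lemma 3 applied to the second sub-calls, together with Lemma 2, gives the bound $(24L_j/b+\theta W_j/3)e$. Moreover,

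$$24L_j/b\le24qL_j/\kappa\le\theta/\kappa=\theta^{k+1}\le\theta W_j/3.$$

In each case the bound is at most $\theta W_je=W_{j+1}e$. ∎

*Proof of Theorem 3.* Consider the top-level call, for which $R=[n]$, $c=0$ and $u=x^*$. By (7), its scale satisfies $e\le\epsilon/(20A)$.

Permuting the unevaluated positions leaves $x$ unchanged. So for every unevaluated position $p$, including the spares, Lemma 2 gives

$$\mathbb Eh_{\pi(p)}(x)=\mathbb Eh_F(x)\le Ae.$$

Both terms on the right of (4) are nonnegative, so each has expectation at most $Ae$.

Now let $p$ be an evaluated position, and let $\tilde x$ be as in Lemma 4. The index $\pi(p)$ is a spare in the run that produces $\tilde x$. Hence $\mathbb EB_{\pi(p)}(\tilde x,x^*)\le Ae$. Since $\theta^k=1/\kappa$, Lemma 4 gives

$$\ell\,\mathbb E\|x-\tilde x\|^2\le\kappa W_ke=17Ae.$$

Smoothness of $B_i(\cdot,x^*)$ and (2) imply

$$B_i(x,x^*)\le B_i(\tilde x,x^*)+\sqrt{2\ell B_i(\tilde x,x^*)}\,\|x-\tilde x\|+\tfrac\ell2\|x-\tilde x\|^2\le2B_i(\tilde x,x^*)+\ell\|x-\tilde x\|^2.$$

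Take $i=\pi(p)$ and add the linear term of (4). We obtain $\mathbb Eh_{\pi(p)}(x)\le(2+17+1)Ae$. Averaging over all positions,

$$\mathbb E[f(x)-f(x^*)]=\frac1n\sum_{p=1}^n\mathbb Eh_{\pi(p)}(x)\le20Ae\le\epsilon.\qquad∎$$

### B.4 Proof of Corollary 1

The regularized components are $\rho$-strongly convex with $\rho=\epsilon/D^2$, and their condition number is $1+K$. The regularized optimal value lies between $f(x^*)$ and $f(x^*)+\epsilon/2$. Hence the initial gap is at most $\Delta$, and accuracy $\epsilon/2$ for the regularized problem gives accuracy $\epsilon$ for $f$.

The regularized minimizer $u$ satisfies $B_f(u,x^*)\le f(u)-f(x^*)\le\epsilon/2$. The common regularizer does not affect gradient variances. By (2), the variance at $u$ is at most

$$2\sigma_*^2+4\ell B_f(u,x^*)\le2\sigma_*^2+2\ell\epsilon.$$

Dividing by $\rho\epsilon$ gives $2\sigma_*^2D^2/\epsilon^2+2K$. Substituting these values into Theorem 3 proves the claim. ∎

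## C Proof of Theorem 4

We compare used and unused samples by symmetrization, in the spirit of [4]. We need the following contraction inequality [18]. For $\lambda$-Lipschitz functions $\psi_p$, real functions $t_p$ and $\Omega$, and independent uniform signs $\varepsilon_p$,

$$\mathbb E\sup_z\Big\{\sum_p\varepsilon_p\psi_p(t_p(z))-\Omega(z)\Big\}\le\mathbb E\sup_z\Big\{\lambda\sum_p\varepsilon_pt_p(z)-\Omega(z)\Big\}.$$

Let $\tau_i=\langle a_i,x^*\rangle$ and $\psi_i(t)=\phi_i(\tau_i+t)-\phi_i(\tau_i)-\phi_i'(\tau_i)t$. This function is $2L$-Lipschitz. By (4) and (8), $h_i(x^*+z)$ equals $\psi_i(\langle a_i,z\rangle)$ plus a function of $z$ that does not depend on $i$.

Let $\pi$ be the sampling permutation, and let $m'\le n/2$ be the number of samples used. Define

$$Z=\sup_{z\in\mathbb R^d}\Big\{\sum_{p=1}^{m'}\big[h_{\pi(p)}(x^*+z)-h_{\pi(m'+p)}(x^*+z)\big]-\frac{n\rho}2\|z\|^2\Big\}.$$

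Exchanging positions $p$ and $m'+p$ preserves the law of $\pi$. We may therefore multiply the brackets by independent signs without changing $\mathbb EZ$. Split the supremum into two halves and apply the contraction inequality to each:

$$\mathbb EZ\le2\,\mathbb E\sup_z\Big\{2L\Big\langle\sum_{p\le m'}\varepsilon_pa_{\pi(p)},z\Big\rangle-\frac{n\rho}4\|z\|^2\Big\}\le\frac{8L^2m'}{n\rho}\le\frac{4L^2}\rho.$$

For every $p>m'$, symmetry gives $\mathbb Eh_{\pi(p)}(x^T)=\mathbb Eh_{R_T}(x^T)$. Take $z=x^T-x^*$ in the definition of $Z$ and sum over all positions:

$$\mathbb E[f(x^T)-f(x^*)]\le\mathbb Eh_{R_T}(x^T)+\frac\rho2\mathbb E\|x^T-x^*\|^2+\frac{\mathbb EZ}n\le2\,\mathbb Eh_{R_T}(x^T)+\frac{4L^2}{\rho n}.$$

The first term on the right is at most $\epsilon$ by Lemma 1(b) and (5). The second is at most $\epsilon$ because $n\ge2M$. ∎
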